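# Convex Relaxation Is Not Minimax-Optimal for Noisy Blind Deconvolution under General Incoherent Designs: A Sharp Threshold at $m=K^{6/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nuclear-norm relaxation for recovering two $K$-dimensional signals from $m$ bilinear measurements with Gaussian noise of level $\sigma$. It is known to attain the minimax rate $\sigma\sqrt K$ when the filter subspace is spanned by consecutive Fourier columns. We show that incoherence alone does not give this rate. Up to logarithmic factors: (1) with the usual tuning and small noise, the worst-case error over incoherent designs is $\sigma\sqrt K\,(1+K^3/m^{5/2})$, so uniform optimality holds exactly when $m\gtrsim K^{6/5}$; (2) the worst case is obtained by deleting a few columns from the standard Fourier design; (3) on another incoherent design with nearly linear $m$, every tuning incurs error $\sigma K$. We also determine the worst-case error at all noise levels below the signal strength, and show that one least-squares refit restores the minimax rate.

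## 1 Introduction and motivation

Consider unknown vectors $h^\star\in\mathbb C^K$ and $x^\star\in\mathbb C^N$, observed through
$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j+\xi_j,\qquad 1\le j\le m. \tag{1.1}$$
This is the subspace model of blind deconvolution introduced by Ahmed, Recht and Romberg [1], written in the frequency domain. The $a_j$ are Gaussian. The deterministic matrix $B$ with rows $b_j^{\mathsf H}$ describes what is known about the filter. For example, if the filter has known support $S$, then $B$ consists of the columns of the discrete Fourier transform (DFT) matrix indexed by $S$. The goal is to estimate $Z^\star=h^\star x^{\star\mathsf H}$.

### 1.1 The convex programs

Write $\mathcal A(Z)=(b_j^{\mathsf H}Za_j)_{j\le m}$. The two standard relaxations are
$$\text{minimize}\quad\|\mathcal A(Z)-y\|_2^2+2\lambda\|Z\|_*, \tag{1.2}$$
$$\text{minimize}\quad\|Z\|_*\quad\text{subject to}\quad\|\mathcal A(Z)-y\|_2\le\tau. \tag{1.3}$$
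Their main competitor is gradient descent on the factors $(h,x)$. Without noise, both approaches recover $Z^\star$ from a nearly linear number of measurements under incoherence conditions.

### 1.2 Limits of prior theory

Take $N=K$ and ignore logarithms.

- For general incoherent $B$, the guarantee of [1] for convex relaxation is $\sigma\sqrt{Km}$. Regularized gradient descent attains $\sigma\sqrt K$ [2].
- Krahmer and Stöger [3] showed that the relaxation can be badly conditioned against adversarial noise.
- Chen, Fan, Wang and Yan [4] asked whether the relaxation is inherently suboptimal under *random* noise. They proved that (1.2) attains $\sigma\sqrt K$ when $B$ consists of the first $K$ DFT columns, and obtained the analogous result for Gaussian $B$.

These results suggest that randomness of the noise removes the ill-conditioning. They leave two questions.

1. *Is convex relaxation minimax-optimal under random noise for every incoherent design?*
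2. *If not, how large is the loss, and how many measurements remove it?*

We answer the first question negatively and determine the loss.

| | Design $B$ | Algorithm | Error |
|---|---|---|---|
| [1] | incoherent | convex | at most $\sigma\sqrt{Km}$ |
| [2] | incoherent | nonconvex | $\sigma\sqrt K$ |
| [4] | first $K$ DFT columns | convex | $\sigma\sqrt K$ |
| **Theorem 1** | incoherent | convex, usual tuning | at most $\sigma\sqrt K(1+K^3/m^{5/2})$ |
| **Theorem 2** | certain $K$ DFT columns | convex, usual tuning | at least $\sigma\sqrt K(1+K^3/m^{5/2})$ |

*Table 1. Frobenius error for $N=K$ and small Gaussian noise, with logarithms omitted.*

### 1.3 Paper organization and notation

Section 2 states the results, Section 3 reviews prior art, and Section 4 lists open questions. The proofs are in the appendices.

We write $(X,Y)=\operatorname{tr}(X^{\mathsf H}Y)$ and $\langle X,Y\rangle=\operatorname{Re}(X,Y)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\odot$ is the entrywise product. The letters $c,C$ denote positive absolute constants.

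With $\mu$ as defined below, put $\ell=\mu\log m$. We write $X\lessapprox Y$, or $X=\tilde O(Y)$, if $|X|\le\ell^CY$. "With high probability" means with probability $1-O(m^{-10})$.

## 2 Main results

### 2.1 Blind deconvolution under general incoherent designs

**Model and assumptions.**

**Assumption 1.** The vectors $a_j\sim\mathcal{CN}(0,I_N)$ and the noise variables $\xi_j\sim\mathcal{CN}(0,\sigma^2)$ are independent, and $\sigma>0$. The matrix $B\in\mathbb C^{m\times K}$ and the nonzero vectors $h^\star,x^\star$ are deterministic, and $B^{\mathsf H}B=I_K$. The pair $(B,h^\star)$ is *$\mu$-incoherent*:
$$\|b_j\|\le\mu\sqrt{K/m},\qquad |b_j^{\mathsf H}h^\star|\le\mu\|h^\star\|/\sqrt m\qquad(1\le j\le m).$$
Finally, $N\le2K$ and $\min\{K,m/K\}\ge\ell^{C_0}$ for a sufficiently large absolute constant $C_0$.

The exponents hidden in $\lessapprox$ do not depend on $C_0$. We set
$$\rho=\|Z^\star\|_{\rm F},\qquad\beta=K/m,\qquad\lambda_0=C_\lambda\sigma\sqrt{K\log m},$$
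where $C_\lambda$ is a sufficiently large absolute constant. The tuning $\lambda=\lambda_0$ is the one used in [4].

As in [4], the minimax benchmark is $\sigma\sqrt K$. This is the error of the linear regression that remains when $x^\star$ is revealed.

**Main theory.**

**Theorem 1 (Upper bound).** *Under Assumption 1, with high probability, for all $\lambda\ge\lambda_0$ every minimizer $\hat Z$ of (1.2) satisfies*
$$c\min\{\lambda,\rho\}\ \le\ \|\hat Z-Z^\star\|_{\rm F}\ \lessapprox\ \lambda+\min\Big\{\lambda\beta^2\sqrt{KN/m},\ \ \beta\sqrt{\lambda\rho}\Big\}.$$

### 2.2 Blind deconvolution under Fourier designs with deleted columns

The last term in Theorem 1 is attained by a design very close to the standard one.

**Theorem 2 (Matching lower bound).** *Let $\mu=2$, $K\le N\le2K$ and $m\ge K\ell^{C_0}$. Let*
$$\ell^{C_0}\le\Gamma\le\ell^{-C_0}K^3/m^{5/2}.$$
*There are a set $R\subset\{0,\dots,K-1\}$ with $|R|\le K\beta^2/\Gamma^2$ and a unit vector $h$ with the following properties. If $B$ consists of the unitary DFT columns indexed by $\{0,\dots,K+|R|-1\}\setminus R$, then $(B,h)$ is $2$-incoherent. For any unit $x$ and $Z^\star=\rho hx^{\mathsf H}$, with high probability, for all $\lambda\ge\lambda_0$ every minimizer of (1.2) satisfies*
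$$\|\hat Z-Z^\star\|_{\rm F}\ \gtrapprox\ \min\{\Gamma\lambda,\ \beta^2\rho/\Gamma\}.$$

**Corollary 1 (Sharp threshold).** *Let $N=K$, $\mu=2$ and $\rho\ge\lambda_0$. Up to logarithmic factors, the worst-case high-probability error of (1.2) at $\lambda=\lambda_0$, over all instances satisfying Assumption 1, is*
$$\sigma\sqrt K\left(1+\min\left\{\frac{K^3}{m^{5/2}},\ \frac Km\sqrt{\frac{\rho}{\sigma\sqrt K}}\right\}\right). \tag{2.1}$$
*No larger $\lambda$ improves this order. In particular, the rate $\sigma\sqrt K$ holds for all incoherent designs and all these noise levels if and only if $m\ge K^{6/5}$, up to logarithmic factors.*

### 2.3 Arbitrary tuning, and a remedy

One might hope to avoid the loss by taking a smaller or data-dependent $\lambda$, or by using (1.3). The next result rules this out.

**Theorem 3 (No tuning helps).** *Let $n,L$ be integers, and put $K=3n$, $m=(4n+1)L$, $N=\lfloor K/L^8\rfloor$ and $\mu=2$. Suppose $\ell^{C_0}\le L\le K^{1/30}$. There is an explicit $2$-incoherent pair $(B,h)$ with $\|h\|=1$ for which the following holds. For any unit $x$ and $Z^\star=\rho hx^{\mathsf H}$, with high probability,*
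$$\|\hat Z-Z^\star\|_{\rm F}\ \ge\ \min\big\{c\,\sigma K/L^9,\ \rho/\sqrt K\big\}$$
*simultaneously for all minimizers of (1.2) with any $\lambda>0$ and all minimizers of (1.3) with any $\tau\ge0$.*

If $L$ is polylogarithmic and $\rho\ge\sigma K^{3/2}$, even oracle tuning misses the minimax rate by a factor $\sqrt K/\mathrm{polylog}(K)$.

The excess error lies entirely in the filter, so it can be removed by refitting:

1. Split the indices into $I_1,I_2$ by fair coin flips. Put $\Sigma=\sum_{j\in I_1}b_jb_j^{\mathsf H}$.
2. Solve (1.2) on $I_1$, with design vectors $\Sigma^{-1/2}b_j$ and $\lambda=\lambda_0$. Let $\hat x$ be a leading right singular vector of the solution.
3. Let $\hat h$ minimize $\sum_{j\in I_2}|b_j^{\mathsf H}h\,\hat x^{\mathsf H}a_j-y_j|^2$ over $h$.

**Theorem 4 (Refitting).** *Under Assumption 1, $\|\hat h\hat x^{\mathsf H}-Z^\star\|_{\rm F}\lessapprox\sigma\sqrt K$ with high probability.*

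### 2.4 Insights

- *Correct prior information can cost a factor $\sqrt K$.* In Theorem 2, take $m/K$ to be a large power of $\log m$, $\Gamma$ maximal, $N=K+|R|$ and $\rho\ge\sigma K^{3/2}$. Then $|R|$ is polylogarithmic. The data satisfy the hypotheses of [4, Theorem 1] in dimension $N$, so the program that ignores $R$ has error $O(\sigma\sqrt{K\log m})$. Adding the true constraint that the taps in $R$ vanish raises the error to $\sigma K/\mathrm{polylog}(K)$.

- *Gaussian noise can be as harmful as adversarial noise.* When $m/K$ is polylogarithmic, (2.1) is $\min\{\sigma\sqrt{Km},(\rho\sigma\sqrt m)^{1/2}\}$ up to logarithms. These are the orders of the guarantees in [1] and [5] for adversarial noise of norm $\sigma\sqrt m$.

- *The origin of the exponent $6/5$.* Here is a heuristic summary of the proof. The penalty shrinks the estimate through the inverse of a random Gram operator, and this inverse has a bias of order $\beta$. With $f=Bh$, the program would gain $\lambda^2\beta^2$ by distorting the frequency response in the direction $(|f_j|^2f_j)_j$.

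  In our example, part of this distortion is available in the range of $B$ only together with a spike that is $1/\eta$ times larger and occupies about $m/K$ frequencies. The measurements do not see the spike if the accompanying copy of $x$ is tilted by $\sqrt m/K$. The tilt costs $\lambda\cdot(\lambda\beta/\eta)\sqrt m/K$ in penalty. The program therefore accepts an error $\lambda\beta/\eta$ as long as $\beta/\eta\lesssim\beta^2K/\sqrt m=K^3/m^{5/2}$.

## 3 Prior art

Convex guarantees for (1.1) began with [1] and were extended to demixing in [6, 7]. Krahmer and Stöger [3] constructed adversarial noise for which a distant feasible point has nuclear norm at most that of the truth. As they note, this point is typically not a minimizer. Our tilted spike is a variant of their near-null directions. Kostin, Krahmer and Stöger [5] combined exact dual certificates with the curvature of the nuclear norm to get square-root noise bounds. We use the same two ingredients in Appendix B. Neither paper gives a lower bound under random noise.

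The closest work is [4], which builds on the convex–nonconvex comparison of [8] and the leave-one-out analysis of [9]. Its proof for the Fourier design uses the estimate $\sum_j|b_l^{\mathsf H}b_j|\le4\log m$, which holds for consecutive DFT columns. Theorem 2 shows that some such structure beyond incoherence is needed. By contrast, the convergence theorem for regularized gradient descent in [2] allows general incoherent $B$; see the remark following Theorem 3.2 there.

The least-squares dual certificate and its Neumann expansion go back to Candès and Recht [10]. The bias of inverse Gram matrices is studied in [11], and a related leverage effect makes constrained least squares suboptimal in [12]. The contraction argument in Lemma 1 is standard for $\ell_1$ embeddings [13, 14]. What is new here is that this bias drives the actual minimizer into the ill-conditioned directions, and that it determines the worst-case error.

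## 4 Discussion

Convex relaxation needs about $K^{6/5}$ measurements to be statistically optimal on all incoherent designs, although nearly $K$ suffice for other polynomial-time methods.

Two limitations should be noted. First, the exponent $6/5$ is established for $\lambda\ge\lambda_0$. For arbitrary tuning we prove failure only up to $m\asymp K^{31/30}$, and on a design that is not a DFT submatrix. Second, we have not optimized the logarithmic factors. It would also be interesting to find the corresponding exponents for higher rank and for demixing.

## Appendix structure

Appendix A constructs a dual certificate close to the least-squares one. Appendices B, C, D and E prove Theorems 1, 2, 3 and 4, respectively. All probabilistic estimates hold with high probability, on events that do not depend on $\lambda$.

## A Preliminaries

### A.1 Notation and standard facts

Write $Z^\star=\rho E$, where $E=hx^{\mathsf H}$ and $h,x$ are unit vectors. Put
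$$f=Bh,\qquad g_j=x^{\mathsf H}a_j,\qquad\tilde a_j=a_j-g_jx.$$
The vector $g$ is independent of the $\tilde a_j$. Let $A$ and $\tilde A$ have rows $a_j^{\mathsf H}$ and $\tilde a_j^{\mathsf H}$, so that $\mathcal A^*z=B^{\mathsf H}\operatorname{diag}(z)A$.

Let $T=\{kx^{\mathsf H}+hv^{\mathsf H}:v\perp x\}$ be the tangent space at $E$. Write $D_T=\mathcal P_TD$ and $D_\perp=\mathcal P_\perp D=D-D_T$. Define
$$t_j=\mathcal P_T(b_ja_j^{\mathsf H})=\bar g_jb_jx^{\mathsf H}+\bar f_jh\tilde a_j^{\mathsf H},\qquad \zeta_j=g_jt_j-\mathbb E\,g_jt_j=(|g_j|^2-1)b_jx^{\mathsf H}+g_j\bar f_jh\tilde a_j^{\mathsf H}.$$
Regarding elements of $T$ as vectors, define the following operators on $T$:
$$\mathcal M_j=\mathbb E\,t_jt_j^{\mathsf H},\qquad\mathcal Y_j=\mathcal M_j-t_jt_j^{\mathsf H},\qquad\mathcal H=\mathcal P_T\mathcal A^*\mathcal A\mathcal P_T,\qquad\mathcal Y=\sum_j\mathcal Y_j.$$
For $U\in T$ we have $(U,\mathcal M_jU)=\|U^{\mathsf H}b_j\|^2$. Hence $\sum_j\mathcal M_j=I$ and $\mathcal H=I-\mathcal Y$. Also
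$$\mathcal Y_jE=-f_j\zeta_j,\qquad\mathbb E\|\zeta_j\|_{\rm F}^2=\operatorname{tr}\mathcal M_j=\|b_j\|^2+(N-1)|f_j|^2\le3\mu^2\beta. \tag{A.1}$$
For fixed $U\in T$, Cauchy–Schwarz and the Gaussian fourth moment give
$$\sum_j\mathbb E|(U,\zeta_j)|^2\le\sum_j\mathbb E|g_j|^2|(U,t_j)|^2\le2\|U\|_{\rm F}^2. \tag{A.2}$$

We use the rescaled norms $|z|_1=\|z\|_1/\sqrt m$ and $|z|_\infty=\sqrt m\|z\|_\infty$, and
$$\|D\|_{B,1}=m^{-1/2}\sum_j\|D^{\mathsf H}b_j\|,\qquad\|D\|_{B,\infty}=\sqrt m\max_j\|D^{\mathsf H}b_j\|.$$
Since $B^{\mathsf H}B=I$, we have $|(V,D)|\le\|V\|_{B,\infty}\|D\|_{B,1}$ and $\|V\|_{\rm F}\le\|V\|_{B,\infty}$.

Each of the following standard bounds fails with probability $O(m^{-20})$.

- **(F1)** A Hilbert-space-valued polynomial $P$ of bounded degree in Gaussian variables satisfies $\|P\|\lessapprox(\mathbb E\|P\|^2)^{1/2}$. This is hypercontractivity [13, §3.2].
- **(F2)** Let $s_j$ be independent centered Gaussian vectors of dimension at most $m^2$, with $\sum_j\mathbb Es_js_j^{\mathsf H}\preceq I$ and $\mathbb E\|s_j\|^2\le r$. Then $\|\sum_j(s_js_j^{\mathsf H}-\mathbb Es_js_j^{\mathsf H})\|\lessapprox\sqrt r+r$. This is the matrix Bernstein inequality [15], after truncation.
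- **(F3)** We have $\|A\|\le2\sqrt m$. If $z$ is independent of $A$, then $\|B^{\mathsf H}\operatorname{diag}(z)A\|\le C\sqrt K\|z\|_\infty$, and likewise for $\tilde A$. Indeed, the columns are independent Gaussian vectors with covariance at most $\|z\|_\infty^2I$.

It follows that
$$\max_j\big(\|t_j\|_{\rm F}+\|\zeta_j\|_{\rm F}\big)+\|\mathcal Y\|+\|\mathcal P_\perp\mathcal A^*\mathcal AE\|\lessapprox\sqrt\beta,\qquad\|\mathcal A\|\lessapprox1+\sqrt{KN/m}. \tag{A.3}$$
In particular $\frac12I\preceq\mathcal H\preceq2I$, since $C_0$ is large.

We also use the following consequence of (F1). If $V$ is a $T$-valued Gaussian polynomial of bounded degree, then
$$\mathbb E|(U,V)|^2\le\frac{s^2}m\|U\|_{\rm F}^2\ \text{ for all }U\in T\quad\Longrightarrow\quad\|V\|_{B,\infty}\lessapprox s\sqrt\beta. \tag{A.4}$$
This holds because $\mathbb E\|V^{\mathsf H}b_j\|^2\le s^2\operatorname{tr}(\mathcal M_j)/m$.

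### A.2 An $\ell_1$ estimate

**Lemma 1.** *With high probability, every matrix $D$ satisfies $|\mathcal AD|_1\le2\|D\|_*$ and*
$$\mu^{-1}\|D^{\mathsf H}h\|\le\|D_T\|_{B,1}\le2|\mathcal AD_T|_1\le2\|\mathcal AD\|+4\|D_\perp\|_*.$$

*Proof.* For unit $u,v$ we have $|\mathcal A(uv^{\mathsf H})|_1\le m^{-1/2}\|Bu\|\|Av\|\le2$. This proves the first claim, and with it the last inequality in the chain. The first inequality in the chain follows from $D^{\mathsf H}h=\sum_jf_jD_T^{\mathsf H}b_j$.

For the middle inequality, note that $\mathbb E|\operatorname{Re}\mathcal AU|_1=\pi^{-1/2}\|U\|_{B,1}$. Let
$$X=\sup\big\{\big||\operatorname{Re}\mathcal AU|_1-\pi^{-1/2}\big|:\ U\in T,\ \|U\|_{B,1}=1\big\}.$$
Take $p=\lceil20\log m\rceil$ and independent signs $\varepsilon_j$. Symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] bound $\|X\|_{L^p}$ by four times the $L^p$ norm of $\|V\|_{B,\infty}$, where $V=m^{-1/2}\sum_j\varepsilon_jt_j$. The vector $V$ is Gaussian with covariance $I/m$, so this $L^p$ norm is $\tilde O(\sqrt\beta)$, as in (A.4). Markov's inequality gives $X\le\pi^{-1/2}-\frac12$. ∎

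### A.3 A certificate near the least-squares certificate

The least-squares certificate $z_{\rm ls}=\mathcal A\mathcal H^{-1}E$ need not be dual feasible. However, a strictly feasible certificate lies within distance about $\beta$ of it.

**Lemma 2.** *With high probability there are $z^\sharp\in\mathbb C^m$ and $W\in T^\perp$ such that*
$$\mathcal A^*z^\sharp=E+W,\qquad\|W\|\le\tfrac14,\qquad\|z^\sharp-z_{\rm ls}\|\lessapprox\beta.$$

*Proof.* Put $V_1=\mathcal YE=-\sum_if_i\zeta_i$ and $V_2=\mathcal Y^2E$. Then
$$\mathcal H^{-1}E=E+V_1+\mathcal H^{-1}V_2,\qquad\|V_1\|_{\rm F}\lessapprox\sqrt\beta,\qquad\|V_2\|_{\rm F}\lessapprox\beta. \tag{A.5}$$
The vector $z_2=\mathcal A(E+V_1)$ therefore satisfies $\|z_2-z_{\rm ls}\|\lessapprox\beta$ and $\mathcal P_T\mathcal A^*z_2=E-V_2$.

**Step 1: the first-order term.** If $U_j\in T$ depends only on $a_j$, then
$$|(U_j,V_1)|\lessapprox\|U_j\|_{\rm F}/\sqrt m. \tag{A.6}$$
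To see this, bound the summand $i=j$ by (A.3). Bound the remaining sum by (A.2) and (F1), conditionally on $a_j$.

Taking $U_j=t_j$ gives $|\mathcal AV_1|_\infty\lessapprox\sqrt\beta$. The first claim of Lemma 1 is dual to $\|\mathcal A^*z\|\le2|z|_\infty$. Together with (A.3), this yields $\|\mathcal P_\perp\mathcal A^*z_2\|\lessapprox\sqrt\beta$.

**Step 2: the second-order term.** Split $V_2=V_{\rm off}+\sum_j\mathcal Y_j^2E$, where $V_{\rm off}=\sum_{i\ne j}\mathcal Y_i\mathcal Y_jE$. Summands of $V_{\rm off}$ with different unordered index pairs are uncorrelated. So (A.2) gives, for fixed $U\in T$,
$$\mathbb E|(U,V_{\rm off})|^2\le2\sum_{i\ne j}|f_j|^2\,\mathbb E|(\mathcal Y_iU,\zeta_j)|^2\le\frac{4\mu^2}m\sum_i\mathbb E\|t_i\|_{\rm F}^2|(t_i,U)|^2\lessapprox\frac\beta m\|U\|_{\rm F}^2.$$
By (A.4), $\|V_{\rm off}\|_{B,\infty}\lessapprox\beta$. For the diagonal terms and every $U\in T$,
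$$|(\mathcal Y_j^2E,U)|\le\|\mathcal Y_jE\|_{\rm F}\|\mathcal Y_jU\|_{\rm F}\lessapprox\frac\beta{\sqrt m}\big(\|U^{\mathsf H}b_j\|+|(\mathcal AU)_j|\big).$$
Summing over $j$ and applying Lemma 1, we get $|(V_2,D_T)|\lessapprox\beta(\|\mathcal AD\|+\|D_\perp\|_*)$ for all $D$.

**Step 3: duality.** For some $r\lessapprox\beta$ and all $D$,
$$\langle\mathcal A^*z_{\rm ls}-E,D\rangle=\langle z_{\rm ls}-z_2,\mathcal AD\rangle+\langle\mathcal A^*z_2,D_\perp\rangle-\langle V_2,D_T\rangle\le r\|\mathcal AD\|+\tfrac14\|D_\perp\|_*.$$
The right side is the support function of the compact convex set
$$\{\mathcal A^*e+W:\ \|e\|\le r,\ W\in T^\perp,\ \|W\|\le\tfrac14\}.$$
Hence $\mathcal A^*z_{\rm ls}-E=\mathcal A^*e+W$ for some such $e$ and $W$. Take $z^\sharp=z_{\rm ls}-e$. ∎

### A.4 Subgradients near the truth

**Lemma 3.** *If $G\in\partial\|\hat Z\|_*$, then $\|Gx-h\|\le12\|\hat Z-Z^\star\|_{\rm F}/\rho$.*

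*Proof.* The claim is trivial if $\hat Z=0$. Otherwise let $s\hat E$ be a best rank-one approximation of $\hat Z$, with $s>0$ and $\|\hat E\|_{\rm F}=1$. Then $\|s\hat E-Z^\star\|_{\rm F}\le2\|\hat Z-Z^\star\|_{\rm F}$, so $\|\hat E-E\|_{\rm F}\le4\|\hat Z-Z^\star\|_{\rm F}/\rho$. Since $G\hat E^{\mathsf H}=\hat E\hat E^{\mathsf H}$ and $\|G\|\le1$,
$$\|Gx-h\|=\|GE^{\mathsf H}-EE^{\mathsf H}\|\le3\|\hat E-E\|.\qquad∎$$

## B Proof of Theorem 1

Let $\hat Z=Z^\star+\Delta$ minimize (1.2), and put $z=(\xi-\mathcal A\Delta)/\lambda$. By optimality, $G=\mathcal A^*z\in\partial\|\hat Z\|_*$.

**Step 1: the linearized estimator.** Let $\Pi$ be the orthogonal projection onto $\mathcal A(T)$. Define
$$\Delta_0=\mathcal H^{-1}(\mathcal P_T\mathcal A^*\xi-\lambda E),\qquad z_0=\frac{\xi-\mathcal A\Delta_0}\lambda=\frac{(I-\Pi)\xi}\lambda+z_{\rm ls}.$$
By (F3), $\|\mathcal A^*\xi\|\le\lambda_0/4$, and so $\|\Delta_0\|_{\rm F}\le4\lambda$. Given $A$, the Gaussian vector $(I-\Pi)\xi$ has smaller covariance than $\xi$. Anderson's inequality therefore gives $\|\mathcal A^*(I-\Pi)\xi\|\le\lambda_0/4$ with high probability as well. This matrix lies in $T^\perp$. With $e=z_{\rm ls}-z^\sharp$, we obtain
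$$G_1:=\mathcal A^*(z_0-e)=E+W_1,\qquad W_1\in T^\perp,\qquad\|W_1\|\le\tfrac12.$$

Expanding the square shows that half the objective at $Z$ equals a constant plus
$$\Phi(Z)=\tfrac12\|\mathcal A(Z-Z^\star-\Delta_0)-\lambda e\|^2+\lambda\big(\|Z\|_*-\langle G_1,Z\rangle\big).$$
Let $\mathcal B(Z)=\|Z\|_*-\langle E,Z\rangle$. Since $\mathcal B(Z)\ge\|Z_\perp\|_*$, the last bracket in $\Phi$ lies between $\frac12\mathcal B(Z)$ and $\frac32\mathcal B(Z)$.

**Step 2: a competitor.** Put $\delta^2=\beta^2+\min\{\lambda/\rho,1\}$. We claim that $\min\Phi\lessapprox\lambda^2\delta^2$. If $\lambda>\rho/10$, evaluate $\Phi$ at $Z^\star$.

Otherwise let
$$\Delta_1=\mathcal H^{-1}\mathcal P_T\mathcal A^*\xi-\lambda(E+V_1).$$
By (A.5), $\|\Delta_1-\Delta_0\|_{\rm F}\lessapprox\lambda\beta$, and so $\|\Delta_1\|_{\rm F}\le5\lambda$. Write $Z^\star+\Delta_1=\alpha E+kx^{\mathsf H}+hv^{\mathsf H}$ with $k\perp h$ and $v\perp x$. Then $\operatorname{Re}\alpha\ge\rho/2$, and
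$$Z'=Z^\star+\Delta_1+kv^{\mathsf H}/\alpha$$
has rank one. Therefore
$$\mathcal B(Z')=\|Z'\|_{\rm F}-\operatorname{Re}\alpha\le\|Z'-(\operatorname{Re}\alpha)E\|_{\rm F}^2/\rho\le C\lambda^2/\rho.$$

Next, $v^{\mathsf H}a_j=(h\tilde a_j^{\mathsf H},\Delta_1)$. Given $A$, the noise part of $\Delta_1$ is Gaussian with covariance $\sigma^2\mathcal H^{-1}$, so it contributes $\tilde O(\sigma\sqrt N)$. By (A.6), the other part contributes $\tilde O(\lambda\sqrt\beta)$. Thus $\max_j|v^{\mathsf H}a_j|\lessapprox\lambda$, and
$$\|\mathcal A(kv^{\mathsf H}/\alpha)\|\le\|k\|\max_j|v^{\mathsf H}a_j|/|\alpha|\lessapprox\lambda^2/\rho.$$
These bounds give $\Phi(Z')\lessapprox\lambda^2\delta^2$, as claimed. Since $\hat Z$ minimizes $\Phi$,
$$\|\mathcal A(\Delta-\Delta_0)\|\lessapprox\lambda\delta,\qquad\|\Delta_\perp\|_*\le\mathcal B(\hat Z)\lessapprox\lambda\delta^2. \tag{B.1}$$
By Lemma 1, it follows that
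$$\|\mathcal A\Delta\|+\|\Delta^{\mathsf H}h\|+\|\Delta_\perp\|_*\lessapprox\lambda. \tag{B.2}$$

**Step 3: the upper bound.** Let $a=\langle E,\hat Z\rangle$. By (B.2), $|a-\rho|\lessapprox\lambda$. Moreover,
$$\|\hat Z-aE\|_{\rm F}^2\le\|\hat Z\|_*^2-a^2=\mathcal B(\hat Z)\big(\mathcal B(\hat Z)+2a\big)\lessapprox\lambda\delta^2(\lambda+\rho).$$
Hence $\|\Delta\|_{\rm F}\lessapprox\lambda+\beta\sqrt{\lambda\rho}$. If $\lambda/\rho\ge\beta^2$, this is $\tilde O(\lambda)$ and we are done.

Otherwise $\delta^2\le2\beta^2$. Then (A.3) and (B.1) give
$$\|\Delta_T-\Delta_0\|_{\rm F}\le2\|\mathcal A(\Delta-\Delta_0)\|+2\|\mathcal A\|\|\Delta_\perp\|_*\lessapprox\lambda+\lambda\beta^2\sqrt{KN/m},$$
which supplies the other term of the minimum.

**Step 4: the lower bound.** By Lemma 3, (A.3) and (B.2),
$$\lambda\big(1-12\|\Delta\|_{\rm F}/\rho\big)\le\lambda\langle G,E\rangle=\langle\mathcal A^*\xi,E\rangle-\langle\mathcal A^*\mathcal AE,\Delta\rangle\le\frac\lambda4+2\|\Delta\|_{\rm F}+\tilde O(\sqrt\beta)\lambda.$$
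Thus $\|\Delta\|_{\rm F}\ge\min\{\lambda,\rho\}/28$. ∎

## C Proofs of Theorem 2 and Corollary 1

Put $\eta=\beta/\Gamma$. The assumptions on $\Gamma$ imply
$$\eta\le\beta,\qquad\frac{\sqrt m}{K\eta}\le\beta\ell^{-C_0},\qquad\eta^2K\ge\ell^{2C_0},\qquad K^{-1/2}\le\beta^{5/2}. \tag{C.1}$$

### C.1 Construction of the design

**Lemma 4.** *There are a set $R$ with $|R|\le\eta^2K$ and a unit vector $h$ such that the associated pair $(B,h)$ is $2$-incoherent. There are also $\psi\in\mathbb C^m$, $k\in\mathbb C^K$ and a set $J$ of $\tilde O(m/K)$ indices such that:*

*(i) $|\psi|_\infty\lessapprox1$, $\|B^{\mathsf H}\psi\|\le\eta$ and $\psi^{\mathsf H}f=0$;*

*(ii) $\|k\|\le1/\eta$, $k^{\mathsf H}h=0$, and $|(Bk-\psi)_j|\le m^{-9}$ for $j\notin J$;*

*(iii) $m\sum_j\bar\psi_j|f_j|^2f_j$ is real and at least $\ell^{-C}$.*

*Proof.* Let $F_{js}=m^{-1/2}e^{-is\omega_j}$, where $\omega_j=2\pi j/m$. We identify a filter with its extension by zero to all $m$ taps.

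*A window.* Set $r=\lceil10\log m\rceil$, $d_0=\lfloor K/(100r)\rfloor$ and $d=rd_0$. Let $\nu$ be the $r$-fold convolution of the uniform distribution on $\{-d_0,\dots,d_0\}$. Define a unit vector $w$ by
$$w_{4(t+d)+2}=\nu_t/\|\nu\|\qquad(|t|\le d),$$
with all other entries zero. Its taps lie in $[2,8d+2]$ and are congruent to $2$ modulo $4$. Also $\|w\|_\infty^2\le(2d+1)/(2d_0+1)^2\lessapprox1/K$.

For $0<|\theta|\le\pi$, the Fourier transform of $\nu$ has modulus at most $\big(\pi/((2d_0+1)|\theta|)\big)^r$. Hence $|(Fw)_j|\le m^{-10}$ outside
$$J=\{j:\operatorname{dist}(4\omega_j,2\pi\mathbb Z)<5/d_0\},$$
and $|J|\lessapprox m/K$.

*The deleted taps.* Put each tap in the support of $w$ into $R$ independently with probability $\eta^2$. Let
$$u=w\odot(1_R-\eta^2)/\eta,\qquad\psi=Fu.$$
The entries of $u$ are real, independent and centered, and their variances sum to $1-\eta^2$. They are bounded by $\|w\|_\infty/\eta$, which is small by (C.1). By the inequalities of Bernstein, Chebyshev and Markov, some outcome satisfies
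$$|\psi|_\infty\le C\log m,\qquad\|\psi\|\ge\tfrac12,\qquad|R|\le\eta^2K.$$
Fix this outcome.

Off $R$ we have $u=-\eta w$, so $\|B^{\mathsf H}\psi\|\le\eta$. Let $k=-w\odot1_{R^c}/\eta$. This vector is supported on the retained taps, and $Bk-\psi=-(\eta^{-1}-\eta)Fw$. This gives the two bounds in (ii).

*The filter.* Let $s_0=4d+1$ and $\varepsilon=1/(2|\psi|_\infty)$. Define
$$h_s=\gamma\big(1_{\{s=s_0\}}+\varepsilon u_{2s_0-s}\big),$$
where $\gamma\in[2/\sqrt5,1]$ normalizes $h$. The taps of $h$ lie in $[0,8d]$ and are congruent to $0$ or $1$ modulo $4$. So $h$ is supported on the retained taps and is orthogonal to $u$ and $k$. This completes (i) and (ii).

We have
$$\sqrt mf_j=\gamma e^{-is_0\omega_j}(1+p_j),\qquad p_j=\varepsilon\sqrt m\,e^{-is_0\omega_j}\bar\psi_j.$$
Since $|p_j|\le\frac12$, the pair $(B,h)$ is $2$-incoherent.

All frequencies of $p$ are congruent to $-1$ modulo $4$ and have modulus at most $4d+1<m/4$. So for $a+b\le4$, the average of $p^a\bar p^b$ over $j$ vanishes unless $4$ divides $a-b$. Therefore
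$$m\sum_j\bar\psi_j|f_j|^2f_j=\frac{\gamma^3}{\varepsilon m}\sum_jp_j(1+p_j)^2(1+\bar p_j)=\frac{\gamma^3}{\varepsilon m}\sum_j|p_j|^2=\gamma^3\varepsilon\|\psi\|^2.$$
This proves (iii). ∎

### C.2 Proof of Theorem 2

If $\lambda>\beta^{3/2}\rho$, Theorem 1 already gives $\|\Delta\|_{\rm F}\ge c\beta^{3/2}\rho$, which suffices. So assume $\lambda\le\beta^{3/2}\rho$. Then $\delta^2\le2\beta^{3/2}$ in (B.1).

We test the two dual vectors $z_0$ and $z$ against $q=g\odot\psi$. Put
$$\kappa=(N-1)\sum_j\bar\psi_j|f_j|^2f_j.$$
By Lemma 4(iii), $\kappa\ge\beta\ell^{-C}$.

**Step 1: the linearized dual vector is biased.** We have
$$\mathcal P_T\mathcal A^*q=(B^{\mathsf H}\psi)x^{\mathsf H}+U_0,\qquad U_0=\sum_j\psi_j\zeta_j. \tag{C.2}$$
By (A.2), (A.4) and (F1), $\|U_0\|_{B,\infty}\lessapprox\sqrt\beta$ and $|(U_0,E)|\lessapprox m^{-1/2}$. The first term of (C.2) has norm at most $\eta$, and it is orthogonal to $E$ because $\psi^{\mathsf H}f=0$. So (A.5) and (C.1) give
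$$(q,z_{\rm ls})=(\mathcal P_T\mathcal A^*q,\mathcal H^{-1}E)=(U_0,V_1)+\tilde O(\beta^{3/2}).$$

Now $(U_0,V_1)=-\sum_{i,j}\bar\psi_if_j(\zeta_i,\zeta_j)$. By (A.1), its mean is
$$-\sum_j\bar\psi_jf_j\big(K/m+(N-1)|f_j|^2\big)=-\kappa.$$
The diagonal part has variance $\tilde O(\beta^2/m)$. By (A.2), the off-diagonal part has variance at most
$$2\sum_{i\ne j}|\psi_if_j|^2\,\mathbb E|(\zeta_i,\zeta_j)|^2\lessapprox m^{-2}\sum_i\mathbb E\|\zeta_i\|_{\rm F}^2\lessapprox\beta/m.$$
Thus $(U_0,V_1)=-\kappa+\tilde O(m^{-1/2})$ by (F1). Finally, conditioning on $A$ gives $|(q,(I-\Pi)\xi)|/\lambda\lessapprox\sigma/\lambda\le K^{-1/2}$. Altogether,
$$\langle q,z_0\rangle=-\kappa+\tilde O(\beta^{3/2})\le-\kappa/2. \tag{C.3}$$

**Step 2: the true dual vector cannot share this bias.** Let $v$ be the projection of $x$ onto $\operatorname{span}\{a_j:j\in J\}$. This span is a uniformly random subspace, and it is independent of the other $a_j$. Hence
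$$\|v\|+\max_{j\notin J}|v^{\mathsf H}a_j|\lessapprox\sqrt{|J|/N}\lessapprox\sqrt m/K.$$
The vector $q'=\mathcal A(k(x-v)^{\mathsf H})$ vanishes on $J$. Off $J$ it equals $(Bk)_j(g_j-v^{\mathsf H}a_j)$. By Lemma 4,
$$\|q-q'\|\lessapprox\sqrt{|J|/m}+\sqrt m/K\lessapprox\sqrt m/K.$$
By (B.2), $\|z\|\lessapprox\beta^{-1/2}\le1/\eta$. Since $k^{\mathsf H}h=0$, we also have
$$(q',z)=k^{\mathsf H}(Gx-h)-k^{\mathsf H}Gv.$$
Lemma 3, the bound $\|G\|\le1$ and (C.1) now yield
$$|\langle q,z\rangle|\le\frac{12\|\Delta\|_{\rm F}}{\eta\rho}+\tilde O\Big(\frac{\sqrt m}{K\eta}\Big)\le\frac{12\|\Delta\|_{\rm F}}{\eta\rho}+\frac\kappa8. \tag{C.4}$$

**Step 3: the discrepancy forces a large error.** If $\|\Delta\|_{\rm F}\ge\kappa\eta\rho/96$, then $\|\Delta\|_{\rm F}\gtrapprox\beta^2\rho/\Gamma$ and we are done.

Otherwise put $D=\Delta-\Delta_0$, so that $\mathcal AD=\lambda(z_0-z)$. By (C.3) and (C.4), $|\langle q,\mathcal AD\rangle|\ge\lambda\kappa/4$. On the other hand, (C.2), Lemma 1 and (B.1) give
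$$|\langle q,\mathcal AD\rangle|\le\eta\|D\|_{\rm F}+\|U_0\|_{B,\infty}\|D_T\|_{B,1}+2|q|_\infty\|D_\perp\|_*\le\eta\|D\|_{\rm F}+\tilde O(\lambda\beta^{5/4}).$$
Hence $\|D\|_{\rm F}\ge\lambda\kappa/(8\eta)\gtrapprox\Gamma\lambda$. Since $\|\Delta_0\|_{\rm F}\le4\lambda$ and $\Gamma\ge\ell^{C_0}$, we conclude that $\|\Delta\|_{\rm F}\gtrapprox\Gamma\lambda$. ∎

### C.3 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, let $M$ be the minimum in (2.1). If $M<\ell^{2C_0}$, use the lower bound in Theorem 1. Otherwise apply Theorem 2 with $\Gamma=M\ell^{-C_0}$, noting that $\beta^2\rho/\Gamma\ge\Gamma\sigma\sqrt K$. Both lower bounds are nondecreasing in $\lambda$. ∎

## D Proof of Theorem 3

For small $\lambda$, linearizing the estimator is no longer valid. We instead work directly with the dual, on a design whose dual feasible set is nearly an ellipsoid.

### D.1 The design

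Partition the indices into blocks $J_i$ of lengths $L_i$. There are $2n$ blocks of length $L$ (class 1), $n$ blocks of length $2L$ (class 2), and one special block $J_0$ of length $L$. Define three orthonormal vectors:

- $f$ equals $(4nL)^{-1/2}$ on both classes and vanishes on $J_0$;
- $\phi$ equals $-f$ on class 1 and $f$ elsewhere;
- $\chi=L^{-1/2}1_{J_0}$.

Put $\eta=L^4/\sqrt N$. The assumptions give $N\ge L^{22}$ and $\eta\le L^{-7}$.

Let the columns of $B_0$ be the normalized block indicators. Let the columns of $B$ be an orthonormal basis of
$$\operatorname{range}(B_0)\cap(\phi-\eta\chi)^\perp.$$
This space has dimension $K$ and contains $f$ and $\chi+\eta\phi$. Set $h=B^{\mathsf H}f$. Since $\|b_j\|^2\le1/L$, the pair $(B,h)$ is $2$-incoherent.

### D.2 Probabilistic estimates

For a blockwise constant vector $u$ with values $u_i$, let $z[u]$ equal $u_iL_i\,g_{J_i}/\|g_{J_i}\|^2$ on $J_i$. Every $z\in\mathbb C^m$ decomposes as
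$$z=z[u]+z^\perp,$$
where $u$ is the blockwise average of $z\odot\bar g$, and $z^\perp$ is orthogonal to $g$ on each block. In this notation $(\mathcal A^*z)x=B^{\mathsf H}u$. A subscript $s\in\{1,2\}$ denotes restriction to class $s$. Define the weighted energy
$$Q(z)=\sum_i\|z_{J_i}\|^2/L_i.$$

Gaussian concentration gives $\|g_{J_i}\|^2\ge L_i/2$ and $\|\xi_{J_i}\|^2\le2\sigma^2L_i$ on all blocks. In particular $\|z[u]\|^2\le2\|u\|^2$. It also gives
$$\|\xi-\xi^\perp\|\le2\sigma\sqrt K,\qquad\|\xi_s^\perp\|\ge\sigma\sqrt m/2,\qquad|\langle z[\phi],\xi\rangle|\le\sigma L. \tag{D.1}$$

**Inversion bias.** The independent variables $L_i/\|g_{J_i}\|^2$ have mean $L_i/(L_i-1)$. Their $L^p$ norms are at most $2$ for integers $p\le L/2$. The Marcinkiewicz–Zygmund inequality shows that their class averages deviate from the mean by $\tilde O(K^{-1/2})$. Hence $\theta_s=\|z[f]_s\|^2$ satisfies
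$$\theta_1=\frac12+\frac1{2L}+O(L^{-2}),\qquad\theta_2=\frac12+\frac1{4L}+O(L^{-2}). \tag{D.2}$$

**An outer ellipsoid.** For every $z$,
$$\|\mathcal A^*z\|_{\rm F}^2\ge\|B_0^{\mathsf H}\operatorname{diag}(z)A\|_{\rm F}^2-\|A\|^2\|\phi-\eta\chi\|_\infty^2\|z\|^2.$$
Each $L_i\times N$ block of $A$ has smallest singular value at least $\sqrt N-C\sqrt L$. So the first term is at least $N(1-C\sqrt{L/N})Q(z)$. Since $\|z\|^2\le2LQ(z)$, the second term is at most $C(L+m\eta^2)Q(z)\le CL^{17}Q(z)$.

Thus $\mathcal A$ is surjective. Using $\|\mathcal A^*z\|_{\rm F}^2\le N\|\mathcal A^*z\|^2$, we also get
$$\|\mathcal A^*z\|\le1\quad\Longrightarrow\quad Q(z)\le1+CL^{-4}\ \text{ and }\ \|z\|^2\le3L. \tag{D.3}$$

**A family of dual candidates.** Let $t_0=1/(4L)$. For $\alpha\in[0,2\sqrt L]^2$, set
$$z^\alpha=z[f+t_0\phi]+\sum_{s=1,2}\alpha_s\,\xi_s^\perp/\|\xi_s^\perp\|.$$
We claim that, simultaneously for all such $\alpha$,
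$$\|\mathcal P_\perp\mathcal A^*z^\alpha\|^2\le Q(z^\alpha)+CL^{-4},\qquad\|f^{\mathsf H}\operatorname{diag}(z^\alpha)\tilde A\|\le CL^{-4}. \tag{D.4}$$

Fix $\alpha$ and condition on $(g,\xi)$. The matrix $M=B_0^{\mathsf H}\operatorname{diag}(z^\alpha)\tilde A$ has independent Gaussian rows, isotropic on $x^\perp$. Their coordinate variances $\|z^\alpha_{J_i}\|^2/L_i$ are at most $C/K$ and sum to $Q(z^\alpha)$. Bernstein's inequality and a net of the sphere give
$$\|M^{\mathsf H}M-Q(z^\alpha)(I-xx^{\mathsf H})\|\le C\sqrt{N/K}\le CL^{-4}$$
with probability at least $1-2e^{-N}$. Since $\|\mathcal P_\perp\mathcal A^*z^\alpha\|\le\|M\|$, this gives the first bound. The vector in the second bound is Gaussian with coordinate variances at most $C/K$, so its norm is at most $C\sqrt{N/K}$.

The matrix and the vector just estimated are polynomials of degree at most two in $\alpha$. Interpolation from the nine points $\{0,\sqrt L,2\sqrt L\}^2$ extends both bounds to all $\alpha$.

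### D.3 The lower bound

Let $\hat Z=Z^\star+\Delta$ be any minimizer in the statement. We may assume $\|\Delta\|_{\rm F}\le\rho/\sqrt N$, since otherwise the conclusion holds. Then $\hat Z\ne0$. Since $\mathcal A$ is surjective, the optimality conditions of either program provide $\lambda\ge0$ and $z$ such that
$$G=\mathcal A^*z\in\partial\|\hat Z\|_*,\qquad\mathcal A\Delta=\xi-\lambda z.$$
Write $z=z[u]+z^\perp$ and $\Lambda=\lambda+\sigma\sqrt K$.

**Step 1: the special block keeps $u$ close to $f$.** For some $t\in\mathbb C$,
$$u=f+t(\phi-\eta\chi)+B(Gx-h).$$
By Lemma 3, $\|Gx-h\|\le12/\sqrt N$.

Let $k=B^{\mathsf H}(\chi+\eta\phi)$, and let $v$ be the projection of $x$ onto $\operatorname{span}\{a_j:j\in J_0\}$. Then
$$k^{\mathsf H}Gv=\chi^{\mathsf H}u+\eta\sum_{j\notin J_0}z_j\phi_ja_j^{\mathsf H}v.$$
As in Appendix C, $\|v\|+\max_{j\notin J_0}|a_j^{\mathsf H}v|\lessapprox\sqrt{L/N}$. Since $\|k\|\le2$ and $\eta\|z\|\le1$, we get $|\chi^{\mathsf H}u|\lessapprox\sqrt{L/N}$. Therefore $|t|\lessapprox L^{-7/2}$, and
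$$\|u-f\|\le L^{-3}. \tag{D.5}$$

**Step 2: a better dual vector.** Set $\alpha_s^2=\|z_s^\perp\|^2+1/(64L^2)$ and $z'=z^\alpha$. By (D.3), $\alpha_s\le2\sqrt L$.

By (D.5), $\|z[u]_s\|^2=\theta_s+O(L^{-3})$. The corresponding energies for $z'$ are $(1-t_0)^2\theta_1$ and $(1+t_0)^2\theta_2$. Also $z'$ vanishes on $J_0$. So (D.2) gives
$$\|z'\|^2\le\|z\|^2-\frac1{32L^2}+O(L^{-3}),\qquad Q(z')\le Q(z)-\frac1{8L^2}+O(L^{-3}).$$
By (D.3) and (D.4), the second inequality implies $\|\mathcal P_\perp\mathcal A^*z'\|\le1$.

Next, $\alpha_s-\|z_s^\perp\|\ge cL^{-5/2}$. By (D.1) and (D.5),
$$\begin{aligned}\langle z'-z,\xi\rangle&\ge\sum_s(\alpha_s-\|z_s^\perp\|)\|\xi_s^\perp\|-\|z[u-f]\|\|\xi-\xi^\perp\|-\sigma L-\|z\|\|\xi_{J_0}\|\\&\ge c\sigma\sqrt K/L^2.\end{aligned}$$
Consequently,
$$\langle z'-z,\mathcal A\Delta\rangle\ge\langle z'-z,\xi\rangle+\frac\lambda2\big(\|z\|^2-\|z'\|^2\big)\ge c\Lambda/L^2. \tag{D.6}$$

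**Step 3: conclusion.** The matrix $E+\mathcal P_\perp\mathcal A^*z'$ is a subgradient of the nuclear norm at $Z^\star$. Also $(\mathcal A^*z')x-h=t_0\eta B^{\mathsf H}\chi$. Monotonicity of the subdifferential and (D.4) give
$$\langle z'-z,\mathcal A\Delta\rangle\le\langle\mathcal P_T\mathcal A^*z'-E,\Delta\rangle\le t_0\eta\|\Delta\|_{\rm F}+CL^{-4}\|\Delta^{\mathsf H}h\|. \tag{D.7}$$

It remains to bound the last term. We have $\|\mathcal A\Delta\|\le\|\xi\|+\lambda\|z\|\le C\sqrt L\,\Lambda$. Since $\langle G-E,\Delta\rangle\ge\|\Delta_\perp\|_*$ and $\|z^\sharp\|\le2$, Lemma 2 gives
$$\tfrac34\|\Delta_\perp\|_*\le\langle z-z^\sharp,\mathcal A\Delta\rangle\le CL\Lambda.$$
Lemma 1 then gives $\|\Delta^{\mathsf H}h\|\le CL\Lambda$. Comparing (D.6) with (D.7), we obtain
$$\|\Delta\|_{\rm F}\ge\frac{c\Lambda}{L\eta}=\frac{c\Lambda\sqrt N}{L^5}\ge\frac{c'\sigma K}{L^9}.\qquad∎$$

## E Proof of Theorem 4

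By the matrix Bernstein inequality, $\|\Sigma-I/2\|\lessapprox\sqrt\beta$. The first-stage problem has truth $\Sigma^{1/2}Z^\star$ and is $2\mu$-incoherent. After enlarging $C_0$, Appendix B applies to it.

Let $\hat Z$ be its solution. By (B.2), $\|\hat Z(I-xx^{\mathsf H})\|_{\rm F}\lessapprox\lambda_0$. Write $x=\gamma\hat x+x'$ with $x'\perp\hat x$. If $\rho\ge\ell^C\lambda_0$ for a large enough $C$, Theorem 1 gives $\|\hat Z\|\ge\rho/4$. Therefore
$$\|x'\|=\|(I-xx^{\mathsf H})\hat x\|\le\|\hat Z(I-xx^{\mathsf H})\|/\|\hat Z\|\lessapprox\lambda_0/\rho.$$
For smaller $\rho$, the bound $\|x'\|\lessapprox\lambda_0/\rho$ is trivial.

Condition on the split and on the first-stage data. For $j\in I_2$,
$$y_j=(\hat x^{\mathsf H}a_j)\,b_j^{\mathsf H}(\rho\bar\gamma h)+\big(\rho f_jx'^{\mathsf H}a_j+\xi_j\big).$$
The bracketed errors are independent centered Gaussians, and they are independent of the regressors. Their variances are at most $\sigma^2+\mu^2\rho^2\|x'\|^2/m\lessapprox\sigma^2$. By (F2), the Gram matrix of the regressors is at least $I/4$. Hence $\|\hat h-\rho\bar\gamma h\|\lessapprox\sigma\sqrt K$, and
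$$\|\hat h\hat x^{\mathsf H}-Z^\star\|_{\rm F}\le\|\hat h-\rho\bar\gamma h\|+\rho\|x'\|\lessapprox\sigma\sqrt K.\qquad∎$$
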